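\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Drift from One Snapshot]{Statistical Analysis of the Drift in the Parabolic Anderson Model Observed at One Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M40; Secondary 60H17, 60G30, 62G20}
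\keywords{Space-only noise, parabolic Anderson model, cubic variation, equivalence and singularity of measures, minimax rate}

\begin{abstract}
We consider the parabolic Anderson model with space-only white noise on the torus of dimension $d\le3$. The diffusivity $\theta$ and the noise intensity $\sigma$ are constant, the drift $b(x)$ and the reaction coefficient are smooth, and the initial condition is non-random, continuous and positive. The solution is observed at a single time. For $d=3$, the observation on any open set determines the vector field $b/\theta$ on that set. We estimate local averages of this field by a signed cubic variation and prove asymptotic normality. For noisy values on a grid of mesh $1/n$, with noise level $n^{-p}$ for any fixed $p\ge0$, the minimax rate is $(\log n)^{-1/2}$. The laws of the solution under two sets of parameters are either equivalent or singular. For $d=3$ they are equivalent exactly when $\sigma/\theta$ and $b/\theta$ agree. For $d=1,2$ they are equivalent exactly when $\sigma/\theta$ agrees, so that the drift cannot be recovered.
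\end{abstract}

\maketitle

\section{Introduction}

Statistical inference for evolution equations with time-independent noise was initiated by Cialenco, Kim and Lototsky \cite{CKL}. They treat additive noise, and they replace multiplicative noise by a shell model in which the Fourier modes decouple. For the additive equation on an interval, they recover the ratio of noise intensity to diffusivity from a quadratic variation at one time; see also \cite{CK}. In this paper we keep the multiplicative equation itself and find all the coefficients that can be recovered from the solution at one time.

The equation is the parabolic Anderson model with drift,
\begin{equation}\label{pam}
u_t=\theta\Delta u+b(x)\cdot\nabla u+c(x)u+\sigma u\,\xi(x),\qquad u(0)=u_0,
\end{equation}
where
\begin{itemize}
\item $x\in\bT^d=\bR^d/\bZ^d$, with $d\le3$;
\item $\xi$ is Gaussian white noise on $\bT^d$, and $u\xi$ is renormalized if $d\ge2$;
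\item $\theta>0$ and $\sigma>0$ are unknown numbers;
\item $b$ is an unknown smooth vector field and $c$ is an unknown smooth function;
\item $u_0$ is an unknown non-random, continuous, strictly positive function.
\end{itemize}
The observation is a \emph{snapshot}: the function $u(t,\cdot)$ for one $t>0$ and one realization of $\xi$. Put
$$
\kappa=\sigma/\theta,\qquad \beta=b/\theta .
$$
Our results are the following.
\begin{enumerate}
\item For $d=3$, the snapshot on an open set determines $\beta$ on that set. An explicit cubic statistic of $\log u$ gives consistent and asymptotically normal estimators of local averages of $\beta$; see Section~\ref{sec:est}.
\item Two laws of the snapshot on $\bT^d$ are equivalent if they have the same $\kappa$ (for $d\le2$), or the same $\kappa$ and $\beta$ (for $d=3$). Otherwise they are singular; see Section~\ref{sec:equiv}.
\item For $d=3$, let $\log u$ be measured on a grid of mesh $1/n$ with Gaussian errors of size $n^{-p}$. For every fixed $p\ge0$ our estimator converges at the rate $(\log n)^{-1/2}$, and this rate is minimax for weights that are not constant in the direction being estimated; see Section~\ref{sec:lower}.
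\end{enumerate}

The first result is a non-Gaussian effect. With additive noise, a constant drift cannot be recovered from a snapshot in any dimension $d\le3$; see Section~\ref{sec:ex}. A heuristic count explains the role of the dimension. At frequency $K$, the quadratic term in the equation for $\log u$ has relative size $K^{d/2-2}$, and the drift has relative size $K^{-1}$. Together they produce a left-right asymmetry of size $K^{d/2-3}$ in the third moments. There are about $K^d$ independent samples at this frequency, so the signal-to-noise ratio is $K^{d-3}$. For $d=3$, each dyadic scale therefore carries the same amount of information.

For space-time noise, lower order coefficients are estimated from observations over a time interval \cite{HR,ATW}. For one snapshot of a linear Gaussian system, identifiability from the covariance is studied in \cite{Sch}. For the planar Anderson Hamiltonian, the noise intensity is recovered from the spectrum in \cite{GLP}. The closest results concern singularity of measures. Hairer, Kusuoka and Nagoji \cite{HKN} use polynomial statistics to separate solutions of singular equations with additive noise from Gaussian measures; see also \cite{BG}. Hairer proved that the $\Phi^4_3$ measure is singular with respect to its smooth translates \cite{FP}. We take from these works the idea of detecting a logarithmic divergence by a polynomial statistic. We know of no earlier result on recovering the drift in \eqref{pam} from a snapshot.

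Throughout, $H=L^2(\bT^d)$, $\mu$ is the law of $\xi$, and $\la f,g\ra=\int f\cdot g$. We write $\cC^s=B^s_{\infty,\infty}$ and $\cC^{s-}=\bigcap_{r<s}\cC^r$. Frequencies lie in $2\pi\bZ^d$, and $K,M,N$ are powers of two. The operator $P_M$ has symbol $\varpi(k/M)$, where $\varpi$ is smooth, radial, equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$. We set $Q_1=P_1$ and $Q_M=P_M-P_{M/2}$. Finally, $G=(-\Delta)^{-1}$ on mean-zero distributions, $G1=0$, and $X=G\xi$.

\section{The Anderson Model}\label{sec:model}

We use one result from the theory of singular equations. It is elementary for $d=1$, where we take $\mathsf c_N=0$. See \cite{HL} for $d=2$, and \cite[Section 2.2]{GUZ} and \cite[Section 3.2]{MvZ} for $d=3$.

\begin{theorem}\label{th:input}
Fix $\kappa>0$. There are constants $\mathsf c_N$ and smooth random functions $W_N$ such that, for every $\alpha<1/2$, the pair
$$
W_N,\qquad \Xi_N=e^{2W_N}\big(\Delta W_N+|\nabla W_N|^2+\kappa P_N\xi-\mathsf c_N\big)
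$$
converges in probability in $\cC^\alpha\times\cC^{\alpha-1}$. If $d\le2$, then $W_N=\kappa P_NX$. If $d=3$, then $Y_N=G|\nabla P_NX|^2$ converges in $\cC^{2\alpha}$ to an element $Y$ of the second Wiener chaos, and $W_N-\kappa P_NX-\kappa^2Y_N$ converges in $\cC^{1+\alpha}$, both in probability.
\end{theorem}

We also use classical facts about the operators
\begin{equation}\label{class}
\cA w=\gamma^{-1}\nabla\cdot\big(\gamma(\nabla w+\beta'w)\big)+\beta''\cdot\nabla w+Vw,
\end{equation}
where $\log\gamma,\beta',\beta''\in\cC^{1/3}$, $V\in L^2$, and $d\le3$; see \cite{Ar,GM,GT,Kato}.
\begin{enumerate}
\item[A1.] The domain of $\cA$ in $L^2$ does not depend on $V$ and embeds in $W^{1,6}\subset\cC^{1/2}$. If $\log\gamma,\beta'\in\cC^\alpha$ with $0<\alpha<1$, and $V,\cA w\in L^{d/(1-\alpha)}$, then $w\in\cC^{1+\alpha}$.
\item[A2.] The principal eigenvalue is simple. Its eigenfunction is strictly positive and is, up to a factor, the only positive eigenfunction.
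\item[A3.] The semigroup $e^{s\cA}$ is analytic and positivity improving, and $\|e^{s\cA}\|_{L^2\to L^\infty}\le Cs^{-d/4}$ for $s\le1$.
\end{enumerate}
The corresponding estimates, including the Harnack lower bounds, are uniform on bounded sets of coefficients. The principal eigenpair and $e^{s\cA}f$, $s>0$, depend continuously on the coefficients in the $W^{1,6}$ norm. They depend analytically on $V$, as do the time derivatives of $e^{s\cA}f$.

Let $(\lambda_N,\phi_N)$ be the principal eigenpair of $\Delta+\kappa P_N\xi-\mathsf c_N$, with $\|\phi_N\|_2=1$, and let $h_N=\log\phi_N$. Write $\Xi_N$ as a constant plus the divergence of a $\cC^\alpha$ field. Conjugation by $e^{W_N}$ then brings this operator to the form \eqref{class}. Thus, along a subsequence that we fix, $(\lambda_N,h_N-W_N)$ converges almost surely in $\bR\times\cC^{3/2-}$. Denote the limit of $(\lambda_N,h_N)$ by $(\lambda,h)$, and put
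$$
\phi=e^h,\qquad\gamma=\phi^2,\qquad Lw=\gamma^{-1}\nabla\cdot(\gamma\nabla w).
$$
Almost surely $h-\kappa X\in\cC^{3/2-}$ if $d\le2$, while for $d=3$
\begin{equation}\label{hexp}
h=\kappa X+\kappa^2Y+r,\qquad X\in\cC^{1/2-},\quad Y\in\cC^{1-},\quad r\in\cC^{3/2-}.
\end{equation}

Let $\Omega_0$ be the set of $\xi$ for which $(\lambda_N,h_N)$ converges in $\bR\times\cC^{1/3}$. Conjugating by $\phi_N(\xi)$, we see that $\Omega_0+H=\Omega_0$. Moreover, for $\xi\in\Omega_0$ and $\eta\in H$,
\begin{equation}\label{shift}
(L+\kappa\eta)w=\big(\lambda(\xi+\eta)-\lambda(\xi)\big)w,\qquad w=\phi(\xi+\eta)/\phi(\xi).
\end{equation}

Let $u_N$ solve \eqref{pam} with $\sigma\xi$ replaced by $\theta(\kappa P_N\xi-\mathsf c_N)$. The same conjugation shows that, for $\xi\in\Omega_0$, the functions $u_N(t)$ converge uniformly to $u(t)=\phi\,e^{\theta t\cA}(u_0/\phi)$. Here $\cA$ is \eqref{class} with $\beta'=\beta''=\beta/2$ and $V=\lambda+c/\theta-\frac12\nabla\cdot\beta$. This limit is the solution of \eqref{pam}. From now on $u$ stands for $u(t,\cdot)$.

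Our main tool is the linear equation
\begin{equation}\label{flux}
\nabla\cdot(\gamma B)=-\gamma g,\qquad B=\nabla f+\tfrac12\beta .
\end{equation}
By the chain rule it holds, with $f\in W^{1,6}$ and $g\in L^2$, in two cases.
\begin{enumerate}
\item[(a)] $f=h(\xi+\eta)-h(\xi)$, $\beta$ is replaced by $0$, and $g=\kappa\eta+|\nabla f|^2+\mathrm{const}$.
\item[(b)] $f=\log u-h$ and $g=|\nabla f|^2+\beta\cdot\nabla f+\lambda-\frac12\nabla\cdot\beta+(c-u_t/u)/\theta$. Here $u_t/u\in W^{1,6}$.
\end{enumerate}

\begin{lemma}\label{lem:B}
Let $\gamma$ be any function with $\log\gamma\in\cC^\alpha$, $0<\alpha<1$. Then \eqref{flux} implies
$$
\|B(\cdot+y)-B\|_2\le C|y|^\alpha\big(\|\nabla f\|_2+\|g\|_2+\|\beta\|_{C^1}\big),
$$
where $C$ depends only on $\|\log\gamma\|_{\cC^\alpha}$ and $\alpha$.
\end{lemma}

\begin{proof}
Let $\tau$ be translation by $y$. Test the identity
$$
\nabla\cdot\big(\tau\gamma\,(\tau B-B)\big)=-\nabla\cdot\big((\tau\gamma-\gamma)B\big)-(\tau-1)(\gamma g)
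$$
against $\tau f-f$, and use $\|(\tau-1)(\gamma g)\|_{H^{-1}}\le C|y|\|g\|_2$.
\end{proof}

\section{Estimation of the Drift}\label{sec:est}

\subsection{The estimators}
Let $U\subseteq\bT^d$ be a non-empty open set. Fix a unit vector $e$ and a non-zero $\psi\in C_c^\infty(U)$ such that $\psi(2x_0-x)=\psi(x)$ for some $x_0$. The quantity to be estimated is
$$
\beta(\psi)=\int\psi\,e\cdot\beta\,dx .
$$
Take a non-zero smooth radial function $m_0\ge0$ supported in $|p|\le1/100$, and put
$$
m(p)=m_0(p+e)+m_0(p+2e)-m_0(p-e)-m_0(p-2e).
$$
Let $\Pi=\Pi_K$ be the operator with symbol $i\,m(k/K)$. Its kernel is real and odd. For a function $\ell$ and large $K$, define
\begin{equation}\label{kappahat}
\hat\kappa_K(\ell)=\|\psi\,\Pi\ell\|_2\big/\big(\bE\|\psi\,\Pi X\|_2^2\big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:kappa}
For $d\le3$, $\hat\kappa_K(\log u)=\kappa+O_{\bP}(K^{-1/3})$.
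\end{proposition}

\begin{proof}
The denominator in \eqref{kappahat} is of order $K^{d/2-2}$, and Wick's formula gives $\hat\kappa_K(X)=1+O_\bP(K^{-d/2})$. It remains to see that $\|\Pi(\log u-\kappa X)\|_2=O(K^{d/2-2-1/3})$ almost surely. For $d=2,3$ this follows from the regularity of $h-\kappa X$ and from Lemma~\ref{lem:B} in case (b). For $d=1$ we have $h\in C^1$, $h''=\lambda-\kappa\xi-(h')^2$ and $B'=-2h'B-g$, so that $\log u-\kappa X\in H^2$.
\end{proof}

In the rest of this section $d=3$. The \emph{signed cubic variation} is
$$
S_K(\ell)=K^3\int\psi\,(\Pi\ell)^3\,dx .
$$
With $p_3=-p_1-p_2$, define the constants $a$ and $\varsigma>0$ by
\begin{align}
a\,e&=-\frac{2}{(2\pi)^6}\iint\prod_{j=1}^3\frac{m(p_j)}{|p_j|^4}\ \sum_{j=1}^3|p_j|^2p_j\ dp_1dp_2,\label{a}\\
\varsigma^2&=\frac6{(2\pi)^6}\iint\prod_{j=1}^3\frac{m(p_j)^2}{|p_j|^4}\ dp_1dp_2.\notag
\end{align}
The first integral is parallel to $e$ by rotational symmetry. Only triples close to a permutation of $\pm(e,e,-2e)$ contribute to it. There the product has sign $\pm$ and the sum is close to $\mp6e$. Hence $a>0$.

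We consider two observation schemes.
\begin{enumerate}
\item[O1.] The function $u$ is observed on $U$. Put $\ell=1_U\log u$ and let $J\to\infty$.
\item[O2.] For a fixed $p\ge0$ and i.i.d.\ standard normal $\varepsilon_i$ independent of $\xi$, one observes
\begin{equation}\label{grid}
y_i=\log u(x_i)+n^{-p}\varepsilon_i,\qquad x_i\in U\cap n^{-1}\bZ^3 .
\end{equation}
Put $\ell=y_i$ on the cube of side $1/n$ centered at $x_i$, and $\ell=0$ elsewhere. Put $J=\lfloor\frac1{10}\log_4n\rfloor$ and let $n\to\infty$.
\end{enumerate}
In both schemes the estimator is
\begin{equation}\label{betahat}
\hat\beta=\frac1{a\,\hat\kappa^4J}\sum_{j=1}^JS_{4^j}(\ell)+2\int\ell\,\partial_e\psi\,dx,\qquad\hat\kappa=\hat\kappa_{4^J}(\ell).
\end{equation}
It requires no knowledge of $\theta,\sigma,c,u_0$ or $t$. For a fixed $C_0>0$, let $\Theta$ be the set of triples $(b,c,u_0)$ as in \eqref{pam} with $\|b\|_{C^2}+\|c\|_{C^1}+\|\log u_0\|_\infty\le C_0$.

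\begin{theorem}\label{th:clt}
Let $d=3$ and fix $\theta,\sigma,t>0$. Under O1, and under O2 with or without the errors $\varepsilon_i$,
$$
\sqrt J\,\big(\hat\beta-\beta(\psi)\big)\longrightarrow\cN\Big(0,\frac{\varsigma^2\|\psi\|_2^2}{a^2\kappa^2}\Big)
$$
in distribution, uniformly on $\Theta$.
\end{theorem}

A direct expansion of $S_K(\log u)$ would require $\log u$ up to the fourth order in the noise. We compute instead how $S_K(h)$ changes when a solution of \eqref{flux} is added to $h$. For this the second order expansion \eqref{hexp} is enough.

\subsection{Response of the cubic variation}
We write $A\preceq A'$ if, almost surely, for every $\epsilon>0$ we have $|A|\le C_\epsilon K^\epsilon A'$, with $C_\epsilon$ independent of $K$ and of the other frequencies. Define
$$
R(v,w)=3K^3G\,\Pi^*(\psi\,\Pi v\,\Pi w),\qquad R_2=R(X,X),\qquad R_3=2R(X,Y).
$$
These functions have frequencies in $0.99K\le|k|\le2.01K$, and
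\begin{equation}\label{Rbound}
\|R(v,w)\|_q\le CK\|\Pi v\|_q\|\Pi w\|_\infty,\qquad 1\le q\le\infty .
\end{equation}

\begin{proposition}\label{prop:resp}
Almost surely, uniformly over all solutions of \eqref{flux} with $\|\nabla f\|_2+\|g\|_2+\|\beta\|_{C^2}\le1$,
\begin{equation}\label{resp}
3K^3\int\psi(\Pi h)^2\Pi f-\kappa^2\la R_2,g\ra-2a\kappa^4\la\psi e,B\ra\preceq K^{-1/10}.
\end{equation}
\end{proposition}

\begin{proof}
Denote the first term in \eqref{resp} by $I$. The symbol $\simeq$ will mean equality up to an error $\preceq K^{-1/2}$.

\emph{Step 1: truncation.} Put $N=K^4$, and let $\bar h,\bar X,\bar Y,\bar r$ be the images of $h,X,Y,r$ under $P_N$. Let $\bar B=\nabla\bar f+\beta/2$ solve $\nabla\cdot(e^{2\bar h}\bar B)=-\gamma g$. By the energy estimate,
$$
\|\bar B-B\|_2\le C\|\bar h-h\|_\infty\preceq K^{-2}.
$$
So we may replace $f$ by $\bar f$ in $I$. Up to an additive constant,
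\begin{equation}\label{mild}
\bar f=G(2\nabla\bar h\cdot\bar B+g_1),\qquad g_1=e^{2(h-\bar h)}g+\tfrac12\nabla\cdot\beta .
\end{equation}
By \eqref{hexp} and \eqref{Rbound}, $R(h,h)=\kappa^2R_2+\kappa^3R_3+R_4$, where
$$
\|R_2\|_\infty\preceq1,\qquad\|R_3\|_\infty\preceq K^{-1/2},\qquad\|R_4\|_\infty\preceq K^{-1}.
$$
Since $\la R_2,\nabla\cdot\beta\ra\preceq K^{-1}$, we obtain
\begin{equation}\label{I1}
I\simeq\kappa^2\la R_2,g\ra+2\la R(h,h)\nabla\bar h,\bar B\ra .
\end{equation}

Lemma~\ref{lem:B} gives $\|Q_M\bar B\|_2\preceq M^{-1/2}$ for $M\le CN$. Hence, for a field $F$ with frequencies at most $CN$,
\begin{equation}\label{pair}
\la F,\bar B\ra\preceq[F]:=\sup_MM^{-1/2}\|Q_MF\|_2 .
\end{equation}
Suppose that $z$ has frequencies at most $CN$ and $\|Q_Mz\|_\infty\preceq M^s$, with $|s|\le1/2$. Considering $M\ll K$, $M\asymp K$ and $M\gg K$ separately, we get $[R_jz]\preceq K^s\|R_j\|_\infty$. We apply this to $\nabla\bar X$, $\nabla\bar Y$, $\nabla\bar r$, with $s=\frac12,0,-\frac12$. Only three products in \eqref{I1} remain:
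\begin{equation}\label{I2}
I\simeq\kappa^2\la R_2,g\ra+\kappa^3\la V,\bar B\ra+2\kappa^4\la R_3\nabla\bar X+R_2\nabla\bar Y,\bar B\ra,
\end{equation}
where $V=2R_2\nabla\bar X$.

\emph{Step 2: the cubic term.} We claim that
\begin{equation}\label{V}
\|Q_MV\|_\infty\preceq M^{1/2}\min(1,M/K),
\end{equation}
with constants that have all moments. For $M\ge K/100$ this follows from $\|R_2\|_\infty\preceq1$. For smaller $M$, we may replace $\bar X$ by a smooth localization $\tilde X$ of $X$ to frequencies of order $K$. The covariances and cross-covariances of $K^{1/2}\Pi X$ and $K^{-1/2}\nabla\tilde X$ are $O((1+K|x-y|)^{-q})$ for every $q$. So is the kernel of $K^{-1}G\Pi^*$. The field $R_2\nabla\tilde X$ has odd degree, so each Wick pairing of two copies of it contains a line joining the copies. Its covariance is therefore at most $CK(1+K|x-y|)^{-4}$, and its mean is zero. Thus $\bE|Q_MV(x)|^2\le CM^3K^{-2}$. Hypercontractivity and Bernstein's inequality give \eqref{V}.

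Put $Z=-G\nabla\cdot V$. By \eqref{V}, $\|Q_MZ\|_\infty\preceq\max(M,K)^{-1/2}$ and $\la V,\beta\ra\preceq K^{-1}$. Use \eqref{mild} once more, and note that $\|\nabla(\bar h-\kappa\bar X)\|_\infty\preceq1$:
$$
\la V,\bar B\ra=\tfrac12\la V,\beta\ra+\la Z,g_1\ra+2\la Z\nabla\bar h,\bar B\ra\simeq2\kappa\la Z\nabla\bar X,\bar B\ra .
$$
With $A=R_3+Z$, formula \eqref{I2} becomes
\begin{equation}\label{I3}
I\simeq\kappa^2\la R_2,g\ra+2\kappa^4\la\Gamma,\bar B\ra,\qquad\Gamma=A\nabla\bar X+R_2\nabla\bar Y .
\end{equation}
The field $\Gamma$ is a quartic polynomial in $\xi$ and does not involve $f,g,\beta$. A product $Q_{M_1}A\,Q_{M_2}\nabla\bar X$ contributes to $Q_M\Gamma$ only if $M_2\le C\max(M,M_1)$. Since $\|Q_{M_1}A\|_\infty\preceq\max(M_1,K)^{-1/2}$, it follows that
\begin{equation}\label{Ghigh}
\|Q_M\Gamma\|_\infty\preceq1+(M/K)^{1/2}.
\end{equation}

\emph{Step 3: variance of the low modes.} Let $z=ve^{il\cdot x}$, with $|v|=1$ and $|l|\le CK^{1/5}$. Denote by a dot the derivative with respect to $\xi$ in a unit direction $\eta\in H$. Then $\dot X=G\eta$ and $\dot Y=2G(\nabla X\cdot\nabla G\eta)$. Multiplication maps $\cC^{-1/2-\epsilon}\times H^1$ into $B^{-1/2-\epsilon}_{2,\infty}$ for small $\epsilon$. Hence, for $M\le CN$,
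$$
\|Q_M\dot X\|_2\le CM^{-2},\quad\|Q_M\dot Y\|_2\preceq M^{-3/2},\quad
\|\dot R_2\|_2\preceq K^{-3/2},\quad\|\dot R_3\|_2\preceq K^{-1}.
$$
Consider the two terms of $\dot V$. We have $\|Q_M(\dot R_2\nabla\bar X)\|_2\preceq K^{-3/2}\max(M,K)^{1/2}$. The norm $\|Q_M(R_2\nabla P_N\dot X)\|_2$ is $\preceq K^{-1}$ for $M<K/100$, and $\preceq1$ otherwise. So $\|Q_M\dot V\|_2\preceq(M/K)^{1/2}$ and $\|Q_M\dot A\|_2\preceq(MK)^{-1/2}$. The four terms of $\la\dot\Gamma,z\ra$ therefore satisfy
\begin{align*}
\la\dot A\nabla\bar X,z\ra&\preceq(1+|l|)^{1/2}K^{-1/2},&\la A\nabla P_N\dot X,z\ra&\preceq K^{-1/2},\\
\la\dot R_2\nabla\bar Y,z\ra&\preceq K^{-3/2},&\la R_2\nabla P_N\dot Y,z\ra&\preceq K^{-1/2}.
\end{align*}
In the last term only frequencies of $\dot Y$ of order $K$ occur. The constants do not depend on $\eta$ and have all moments. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{var}
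\operatorname{Var}\la\Gamma,z\ra\preceq(1+|l|)/K .
\end{equation}

\emph{Step 4: mean of the low modes.} Put $F_1=2G(z\cdot\nabla\bar X)$ and $F_2=2G(z\cdot\nabla\bar Y+\nabla\bar X\cdot\nabla F_1)$. By the definition of $\Gamma$,
\begin{equation}\label{transp}
2\la\Gamma,z\ra=3K^3\int\psi\big[(\Pi X)^2\,\Pi F_2+2\,\Pi X\,\Pi F_1\,\Pi Y\big].
\end{equation}
We compute the mean by Wick's formula. We have $\bE Y=0$, and $\bE F_2$ is a multiple of $e^{il\cdot x}$, which $\Pi$ annihilates for large $K$. So the two noises in $F_2$, or in $Y$, must be paired with the other two factors.

First let $l=0$. Let $k_1+k_2+k_3=0$, with all $|k_j|\asymp K$, and put $\omega_j=2v\cdot k_j/|k_j|^2$. Then $\widehat{F_1}(k_j)=i\omega_j\hat X(k_j)$, and
\begin{align*}
\bE\,\hat X(k_1)\hat X(k_2)\hat Y(k_3)&=\frac{-2\,k_1\cdot k_2}{|k_1|^4|k_2|^4|k_3|^2}=:y,\\
\bE\,\hat X(k_1)\hat X(k_2)\widehat{F_2}(k_3)&=i(\omega_3-\omega_1-\omega_2)\,y .
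\end{align*}
The second product in \eqref{transp} contributes $i(\omega_1+\omega_2)y$, so the total is $i\omega_3y$. Including the three symbols of $\Pi$, we find
$$
2\,\bE\la\Gamma,v\ra=-12K^3\Big(\int\psi\Big)\sum_{k_1,k_2}(v\cdot k_3)(k_1\cdot k_2)\prod_{j=1}^3\frac{m(k_j/K)}{|k_j|^4}.
$$
Since $k_1\cdot k_2=|k_3|^2-\frac12\sum_j|k_j|^2$, the cyclic sum of $(k_1\cdot k_2)k_3$ is $\sum_j|k_j|^2k_j$. After symmetrization we have a Riemann sum for \eqref{a}, and $\bE\la\Gamma,v\ra=\la a\psi e,v\ra+O(1/K)$.

For general $l$, the same pairings give
$$
\bE\la\Gamma,z\ra=\Big(\int\psi e^{il\cdot x}\Big)K^{-6}\sum_{k_1,k_2}s(k_1/K,k_2/K,l/K).
$$
For small $l/K$ the function $s$ is smooth and compactly supported in its first two arguments, because all denominators involve frequencies of order $K$. Therefore
\begin{equation}\label{mean}
\bE\la\Gamma-a\psi e,z\ra=O\big((1+|l|)/K\big).
\end{equation}

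\emph{Step 5: conclusion.} Take $M_0\asymp K^{1/5}$. By \eqref{var} and \eqref{mean},
$$
\bE\|P_{M_0}(\Gamma-a\psi e)\|_2^2\preceq M_0^4/K\asymp K^{-1/5}.
$$
As $K$ is dyadic, the Borel--Cantelli lemma gives $\|P_{M_0}(\Gamma-a\psi e)\|_2\preceq K^{-1/10}$. By \eqref{pair} and \eqref{Ghigh}, $\la(1-P_{M_0})\Gamma,\bar B\ra\preceq K^{-1/10}$. Since $\psi$ is smooth, \eqref{I3} implies \eqref{resp}.
\end{proof}

\subsection{Proof of Theorem \ref{th:clt}}
In cases (a) and (b), Lemma~\ref{lem:B} gives $\|\Pi f\|_2\preceq K^{-3/2}$, and A1 gives $\|\Pi f\|_\infty\le CK^{-1/2}$. Hence the terms of $S_K(h+f)$ that are quadratic or cubic in $f$ are $\preceq K^{-1/2}$.

By the same lemma, $g-\kappa\eta$ in case (a) and $g$ in case (b) belong to $B^\alpha_{1,\infty}$ for all $\alpha<1/2$. Their pairings with $R_2$ are thus $\preceq K^{-1/2}$. These bounds are uniform for $\eta$ in a ball of $H$, and on $\Theta$. Define
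$$
\cE_K(\xi)=S_K(h)-\kappa^3S_K(X)-2a\kappa^4\la\psi,\partial_eh\ra .
$$
Proposition~\ref{prop:resp} in case (b) gives, uniformly on $\Theta$,
\begin{equation}\label{main}
S_K(\log u)-\kappa^3S_K(X)-a\kappa^4\big(\beta(\psi)+2\la\psi,\partial_e\log u\ra\big)-\cE_K\preceq K^{-1/10}.
\end{equation}
We also have $S_K(X+G\eta)-S_K(X)-\la R_2,\eta\ra\preceq K^{-1/2}$. So case (a) gives, for every $\rho>0$,
\begin{equation}\label{flat}
\sup_{\|\eta\|_2\le\rho}|\cE_K(\xi+\eta)-\cE_K(\xi)|\preceq K^{-1/10}.
\end{equation}

We now show that the sums $\Sigma_J=\sum_{j\le J}\cE_{4^j}$ are tight. As in \cite{LOTT}, fluctuations are controlled by sensitivity to the noise. Here the center is fixed by symmetry: the reflection $x\mapsto2x_0-x$ preserves $\mu$ and $\psi$, commutes with $\xi\mapsto(X,h)$, and anticommutes with $\Pi$ and $\partial_e$. Hence $\Sigma_J$ has a symmetric law. By \eqref{flat}, there is a number $L_\rho$ such that the event
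$$
\sup_J\sup_{\|\eta\|_2\le\rho}|\Sigma_J(\xi+\eta)-\Sigma_J(\xi)|\le L_\rho
$$
has probability at least $3/4$. Its intersection $D_J$ with $\{\Sigma_J\le0\}$ has probability at least $1/4$, and $\Sigma_J\le L_\rho$ on $D_J+\{\|\eta\|_2\le\rho\}$. The Gaussian isoperimetric inequality \cite{Bo} gives
$$
\sup_J\bP(|\Sigma_J|>L_\rho)\le2\,\bP\big(\cN(0,1)>\rho-1\big).
$$
This proves tightness.

Next we pass from $\log u$ to $\ell$. Under O1, $\Pi(\ell-\log u)=O(K^{-q})$ on the support of $\psi$, for every $q$. Under O2 there are two further terms: an interpolation error $O(n^{-1/3})$, and a centered Gaussian field with variance $O(K^3/n^3)$. Since $K\le n^{1/10}$ under O2, in both schemes
$$
\sum_{j\le J}|S_{4^j}(\ell)-S_{4^j}(\log u)|=O_\bP(1),\qquad\hat\kappa-\kappa=O_\bP(4^{-J/3}),
$$
and $\la\ell-\log u,\partial_e\psi\ra=O_\bP(1/J)$. Summing \eqref{main}, we get, uniformly on $\Theta$,
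$$
\hat\beta-\beta(\psi)=\frac1{a\kappa J}\sum_{j=1}^JS_{4^j}(X)+O_\bP(1/J).
$$

The variables $S_{4^j}(X)$ are centered. They are independent, because they depend on disjoint sets of Fourier modes. The first chaos component of $S_K(X)$ is $O(K^{-q})$ in $L^2(\bP)$ for every $q$, and the third has variance
$$
6K^6\sum_{k_1,k_2,k_3}|\hat\psi(k_1+k_2+k_3)|^2\prod_{j=1}^3\frac{m(k_j/K)^2}{|k_j|^4}\longrightarrow\varsigma^2\|\psi\|_2^2 .
$$
The fourth moments are bounded by hypercontractivity. Lyapunov's central limit theorem completes the proof. \qed

\section{Equivalence and Singularity of Measures}\label{sec:equiv}

\begin{theorem}\label{th:dich}
Let $d\le3$. Let $\mathsf P$ and $\mathsf P'$ be the laws on $C(\bT^d)$ of the snapshots of \eqref{pam} with parameters $(\theta,\sigma,b,c,u_0,t)$ and $(\theta',\sigma',b',c',u_0',t')$.
\begin{enumerate}
\item Let $\kappa=\kappa'$, and let either $d\le2$, or $d=3$ and $\beta=\beta'$. Then $\mathsf P$ and $\mathsf P'$ are equivalent.
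\item Let $U$ be a non-empty open set. Let either $\kappa\ne\kappa'$, or $d=3$ and $\beta\ne\beta'$ somewhere in $U$. Then the laws of $u|_U$ are mutually singular.
\end{enumerate}
\end{theorem}

For the first part we write the snapshot as a principal eigenfunction associated with a shifted noise. The shift depends on the whole noise, so we need the change of variables of Ramer and Kusuoka.

\subsection{Three lemmas}
Let $\Psi$ be a measurable $H$-valued function of $\xi$. Call it $H$-$C^1$ if $\eta\mapsto\Psi(\xi+\eta)$ is Fr\'echet differentiable on $H$ for every $\xi$, with derivative $D\Psi$ continuous in the Hilbert--Schmidt norm. Put $T=I+\Psi$ and
$$
\Lambda={\det}_2(I+D\Psi)\exp\big(-\delta\Psi-\tfrac12\|\Psi\|_2^2\big),
$$
where $\delta$ is the Skorokhod integral. We use three results from \cite[Chapters 3 and 4]{UZ}.
\begin{enumerate}
\item[W1.] If $\Psi$ is $H$-$C^1$ and $F\ge0$, then $\bE[(F\circ T)|\Lambda|]=\bE[F\,\mathsf n]$. Here $\mathsf n(\xi)$ counts the preimages of $\xi$ at which ${\det}_2(I+D\Psi)\ne0$.
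\item[W2.] If $\Psi$ is $H$-$C^1$, then $T$ maps $\{{\det}_2(I+D\Psi)=0\}$ to a null set.
\item[W3.] Let $\Psi$ be bounded and Malliavin differentiable, with $\|D\Psi\|_\HS\le1/2$ almost surely. Then $\bE[(F\circ T)\Lambda]=\bE F$ for bounded $F$.
\end{enumerate}

\begin{lemma}\label{lem:onto}
Let $\Psi$ be $H$-$C^1$, and let $\eta\mapsto D\Psi(\xi+\eta)$ be real analytic in the Hilbert--Schmidt norm for every $\xi$. If $T$ is onto, then $\mu\circ T^{-1}$ is equivalent to $\mu$.
\end{lemma}

\begin{proof}
By W2, $\mathsf n\ge1$ almost surely. By W1, $\Lambda\ne0$ with positive probability. The set of $\xi$ for which ${\det}_2(I+D\Psi)$ does not vanish identically on $\xi+H$ is $H$-invariant, so it has full measure by the zero-one law. For such $\xi$ the determinant is a non-zero analytic function on $\xi+H_j$ for some $j$, where $H_j$ is spanned by the first $j$ Fourier modes. By Fubini's theorem, $\Lambda\ne0$ almost surely. Now W1 shows that a set is null if and only if its preimage is null.
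\end{proof}

For a positive continuous $\gamma$, let $G_\gamma g$ be the mean-zero solution $z$ of $-\nabla\cdot(\gamma\nabla z)=\gamma(g-\bar g)$, where $\bar g=\int\gamma g/\int\gamma$. The next lemma shows where the dimension enters.

\begin{lemma}\label{lem:HS}
With $C$ depending only on $\|\log\gamma\|_\infty$,
$$
\|\nabla(G_\gamma-G)\|_\HS^2\le C\Big(1+\iint\frac{|\gamma(x)-\gamma(y)|^2}{|x-y|^{2d-2}}\,dx\,dy\Big).
$$
\end{lemma}

\begin{proof}
The function $z=(G_\gamma-G)g$ satisfies
$$
-\nabla\cdot(\gamma\nabla z)=\nabla\cdot\big(\gamma\nabla Gg-\nabla G(\gamma g)+\bar g\,\nabla G\gamma\big).
$$
Apply the energy estimate and sum over an orthonormal basis of functions $g$. The last term has rank one. The kernel of the commutator is bounded by $C|\gamma(x)-\gamma(y)|\,|x-y|^{1-d}$.
\end{proof}

Surjectivity of $T$ will amount to solvability of an inverse problem with final data. The reduction of such problems to a fixed point equation is classical \cite{Is}. We need an a priori bound that holds without smallness or self-adjointness.

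\begin{lemma}\label{lem:steer}
Let $\cL=\gamma^{-1}\nabla\cdot\gamma\nabla+\beta\cdot\nabla$, with $\log\gamma\in\cC^{1/3}$, $\beta$ smooth and $d\le3$. For every $s>0$ and every positive continuous $f$, there is a continuous $V$ such that $e^{s(\cL+V)}f=1$.
\end{lemma}

\begin{proof}
\emph{A priori bound.} Let $V$ be a solution. Put $\cA=\cL+V$ and $\rho=1+\|V\|_\infty^{1/2}$. Norms and inner products are those of $L^2(\gamma\,dx)$, and constants depend only on $\cL$, $s$ and a bound on $\|\log f\|_\infty$.

Since $e^{s\cA}1\le C$, the principal eigenvalue $\lambda_0$ of $\cA$ is at most $C$. Let $e^q$ be its eigenfunction. Testing the eigenvalue equation against $z^2e^{-q}$, with $z$ real, gives
\begin{align*}
\int\gamma Vz^2&=\lambda_0\|z\|^2+\int\gamma\big((2\nabla z-\beta z)\cdot z\nabla q-z^2|\nabla q|^2\big)\\
&\le\lambda_0\|z\|^2+\|\nabla z-\beta z/2\|^2 .
\end{align*}
Hence, for complex $z$ with $\|z\|=1$, the number $x+iy=(\cA z,z)$ satisfies $x\le\lambda_0+\|\beta\|_\infty^2/4\le C$. Also $\|\nabla z\|^2\le-2x+C\rho^2$, so $|y|\le C\|\nabla z\|\le C(\rho+|x|)$. It follows that, for $\tau$ in a fixed sector around the positive axis,
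$$
\|e^{\tau\cA}\|\le\exp\big(C\operatorname{Re}\tau+C\rho\,|\operatorname{Im}\tau|\big).
$$
Cauchy's estimate on discs of radius of order $1/\rho$ gives $\|\cA^2e^{\tau\cA}\|\le C\rho^2$ for $\tau\in[s/4,2s]$. By positivity and A3 for $\cL$, we have $\|e^{\tau\cA}\|_{L^2\to L^\infty}\le C\rho^{d/2}$ at $\tau=s/(4\rho^2)$. Thus $w(\tau)=e^{\tau\cA}f$ satisfies $\|\partial_\tau^2w\|_\infty\le C\rho^{2+d/2}$ on $[s/2,3s/2]$.

Now $w\ge0$, $w(s)=1$ and $\partial_\tau w(s)=\cA1=V$. Taylor's formula at the times $s\pm\epsilon$ gives
$$
0\le1-\epsilon|V|+C\epsilon^2\rho^{2+d/2}.
$$
With $\epsilon=\frac s2\rho^{-1-d/4}$ we get $(\rho-1)^2\le C\rho^{1+d/4}$. As $d<4$, this bounds $\rho$.

\emph{Existence.} For $0\le\tau\le1$ and continuous $V$, let $w=e^{s(\cL+V)}f^\tau$ and
$$
F_\tau(V)=w^{-1}(\cL+V)w-\log\int w\,dx .
$$
By A1 and A3, this is a compact homotopy on $C(\bT^d)$. The equation $V=F_\tau(V)$ says that $\cL w=(\log\int w)\,w$. By A2 it is equivalent to $w=1$. So the fixed points are bounded uniformly in $\tau$.

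For $\tau=0$, the equality $w=1$ makes $1$ the principal eigenfunction, with eigenvalue $0$. Hence $V=0$ is the only fixed point. The derivative of $I-F_0$ at $0$ is
$$
V\mapsto V-e^{s\cL}V+\int\!\!\int_0^se^{r\cL}V\,dr\,dx .
$$
If $V$ is in its kernel, then $V-e^{s\cL}V$ is constant. Evaluating at the maximum and minimum of $V$ shows that this constant is zero and that $V$ is constant. Then $sV=0$. The Leray--Schauder degree is therefore $\pm1$, and $F_1$ has a fixed point.
\end{proof}

\subsection{Proof of Theorem \ref{th:dich}}
The statistics $\hat\kappa$ and $\hat\beta$ under O1 are functions of $u|_U$, and Proposition~\ref{prop:kappa} remains true for $1_U\log u$. Choose $\psi$ and $e$ so that one of these statistics has different limits under the two laws. Passing to an almost surely convergent subsequence proves (2).

For (1), put $\beta_*=0$ if $d\le2$ and $\beta_*=\beta$ if $d=3$. Let $(\lambda_*,\phi_*)$ be the limit of the normalized principal eigenpairs of $\Delta+\beta_*\cdot\nabla+\kappa P_N\xi-\mathsf c_N$. It exists on $\Omega_0$, by conjugation with $\phi_N$. Put
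$$
\Phi=e^{\lambda_*}\phi_*,\qquad\cL_*=\phi_*^{-2}\nabla\cdot\phi_*^2\nabla+\beta_*\cdot\nabla,\qquad\cL=\cL_*+(\beta-\beta_*)\cdot\nabla .
$$
The analogue of \eqref{shift} holds for $\cL_*$, and it shows that $\Phi$ is injective on each set $\xi+H$. The law of $\Phi$ depends only on $(\kappa,\beta_*)$. It is therefore enough to prove that
\begin{equation}\label{goal}
\text{the laws of $u$ and $\Phi$ are equivalent.}
\end{equation}

\emph{Step 1: a rotation of the noise.} If $d=3$, put $O=I$. If $d\le2$, put
$$
\cK=\beta\cdot\nabla G,\qquad O=\exp\big(-\tfrac12(\cK-\cK^*)\big)=I-\cK+\cR .
$$
The operator $\cK$ has order $-1$ and an imaginary principal symbol. So $\cR$ gains two derivatives on the Sobolev scale and is Hilbert--Schmidt. As $O$ is orthogonal, it preserves $\mu$. We may thus write $\xi=O\zeta$, with $\zeta$ a white noise.

For $d\le2$, conjugate the generator of $u_N$, divided by $\theta$, by $\phi_N(\zeta)$. The resulting zero order term is
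$$
q_N=\lambda_N(\zeta)+\frac c\theta+\beta\cdot\nabla\big(h_N(\zeta)-\kappa P_NG\zeta\big)+\kappa(\cK P_N-P_N\cK)\zeta+\kappa P_N\cR\zeta .
$$
Almost surely it converges in $L^2$ to some $q$. Indeed, $h_N-\kappa P_NG\zeta$ converges in $C^1$, and the commutator term is $O(N^{-1/2})$ because $\nabla G\zeta\in\cC^{0-}$. Let $\Omega_1$ be the set of $\zeta\in\Omega_0\cap O^{-1}\Omega_0$ for which $q_N$ converges. For $d=3$, put $\Omega_1=\Omega_0$ and $q=\lambda_*+c/\theta$.

In both cases $\Omega_1$ is $H$-invariant and has full measure. Fix $\zeta\in\Omega_1$, and evaluate $\phi_*,\lambda_*,\cL_*,\cL,q$ at $\zeta$. For every $\eta\in H$,
\begin{equation}\label{fiber}
u\big(O(\zeta+\eta)\big)=\phi_*w,\qquad w=e^{\theta t(\cL+q+\kappa O\eta)}(u_0/\phi_*).
\end{equation}

\emph{Step 2: the shift.} Put
$$
\eta'=\kappa^{-1}\big(\log\|\phi_*w\|_2-\lambda_*-w^{-1}\cL_*w\big)\in H .
$$
Then $w$ is a positive eigenfunction of $\cL_*+\lambda_*+\kappa\eta'$ with eigenvalue $\log\|\phi_*w\|_2$. Hence $\Phi(\zeta+\eta')=\phi_*w$. Define $T(\zeta+\eta)=\zeta+\eta'$. This does not depend on the choice of the base point $\zeta$, by injectivity of $\Phi$ on $\zeta+H$. Off $\Omega_1$ let $T$ be the identity. We have $u\circ O=\Phi\circ T$ on $\Omega_1$, so \eqref{goal} will follow from Lemma~\ref{lem:onto}.

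To see that $T$ is onto, apply Lemma~\ref{lem:steer} with $s=\theta t$ and $f=u_0/\Phi(\zeta)$, and choose $\eta$ with $q+\kappa O\eta=V$. Then $\phi_*w=\Phi(\zeta)$ in \eqref{fiber}, and so $T(\zeta+\eta)=\zeta$.

\emph{Step 3: regularity of the shift.} Let $v=w^{-1}(\cL+q+\kappa O\eta)w$. Both $\log w$ and $v$ are analytic functions of $\eta$ with values in $W^{1,6}$. For $\Psi=T-I$ we have
$$
\kappa\Psi(\zeta+\eta)=\kappa(O-I)\eta+(\beta-\beta_*)\cdot\nabla\log w+q-v+\log\|\phi_*w\|_2-\lambda_* .
$$
The bounded operators from $L^2$ to $L^\infty$ embed continuously into the Hilbert--Schmidt operators on $H$. This takes care of all terms except the first two, which vanish for $d=3$.

Let $d\le2$, so that $\cL_*=L$. Then
$$
-L\log w=\kappa O\eta+q+g_0,\qquad g_0=|\nabla\log w|^2+\beta\cdot\nabla\log w-v .
$$
The function $g_0$ is analytic in $\eta$ with values in $L^3$, and $\nabla G_\gamma$ maps $L^3$ to $L^\infty$ by A1. The term $q$ does not depend on $\eta$. What remains is $\kappa$ times the linear operator
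$$
O-I+\beta\cdot\nabla G_\gamma O=\cR+\cK(O-I)+\beta\cdot\nabla(G_\gamma-G)O .
$$
The first two terms gain two derivatives. The third is Hilbert--Schmidt by Lemma~\ref{lem:HS}, since $\gamma$ is H\"older continuous and $d\le2$. Thus Lemma~\ref{lem:onto} applies. \qed

\section{Optimality of the Rate}\label{sec:lower}

For $d=3$, the integral in Lemma~\ref{lem:HS} is the squared $H^{1/2}$ seminorm of $\gamma$, and it diverges only logarithmically. This leads to a lower bound matching Theorem~\ref{th:clt}.

\begin{theorem}\label{th:lower}
Let $d=3$, fix $\theta,\sigma,t>0$ and $p\ge0$, and assume $\partial_e\psi\not\equiv0$. If $\epsilon_n>0$ and $\epsilon_n\sqrt{\log n}\to0$, then
$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta_n}\ \sup_\Theta\ \bP\big(|\tilde\beta_n-\beta(\psi)|\ge\epsilon_n\big)\ge\frac12,
$$
where the infimum is over all estimators based on \eqref{grid}.
\end{theorem}

\begin{proof}
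Write $\epsilon=\epsilon_n$, and choose a smooth $\chi$ with $\int\psi\,\partial_e\chi=1$. Let $u$ be the solution with $(b,c,u_0)=(0,0,1)$. Then $e^{\epsilon\chi}u$ solves \eqref{pam} with
\begin{equation}\label{gauge}
b=-2\epsilon\theta\nabla\chi,\qquad c=\theta(\epsilon^2|\nabla\chi|^2-\epsilon\Delta\chi),\qquad u_0=e^{\epsilon\chi}.
\end{equation}
Both triples lie in $\Theta$ for large $n$, and their values of $\beta(\psi)$ differ by $2\epsilon$. It suffices to show that the total variation distance between the two laws of the data tends to zero.

We work first with $\Phi=e^\lambda\phi$. Take $N\asymp n^{4p+8}$, put $\bar h=P_Nh$, and define $\eta=\eta_n(\xi)$ by
$$
\kappa\eta=\log\|e^{\epsilon\chi}\phi\|_2-\epsilon\Delta\chi-\epsilon^2|\nabla\chi|^2-2\epsilon\nabla\chi\cdot\nabla\bar h .
$$

\emph{Step 1.} We show that almost surely
\begin{equation}\label{couple}
\|\log\Phi(\xi+\eta)-\log\Phi(\xi)-\epsilon\chi\|_\infty=O(N^{-1/4}).
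\end{equation}
Let $W^{-1,\infty}$ be the space of distributions $F_0+\nabla\cdot F_1$ with bounded $F_0,F_1$. We claim that $D=\nabla\gamma-2\gamma\nabla\bar h$ is $O(N^{-1/4})$ in this space. Take $\alpha=5/12$, so that $1-3\alpha=-1/4$, and put $\bar\gamma=e^{2\bar h}$. By Taylor's formula,
$$
D=\nabla(\gamma-\bar\gamma)-4\bar\gamma\,(h-\bar h)\nabla\bar h+O(N^{1-3\alpha}),
$$
with a uniform remainder. We treat the middle term by a commutator identity of the type used in \cite{CET}. Let $\rho_N$ be the kernel of $P_N$ on $\bR^3$, and let $d_y(x)=(h(x)-h(x-y))^2$. Then
$$
2(h-\bar h)\partial_i\bar h=\partial_i\big(P_N(h^2)-\bar h^2\big)-\int\partial_i\rho_N(y)\,d_y\,dy ,
$$
and $P_N(h^2)-\bar h^2=O(N^{-2\alpha})$. Since $\partial_i\rho_N$ is odd and $d_{-y}(x)=d_y(x+y)$, the last integral equals
$$
-\frac12\nabla\cdot\int\partial_i\rho_N(y)\,y\int_0^1d_y(\cdot+sy)\,ds\,dy .
$$
So $(h-\bar h)\partial_i\bar h$ is the divergence of a field of size $O(N^{-2\alpha})$. As $\nabla\bar\gamma=O(N^{1-\alpha})$, the claim follows.

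Now consider the problem
$$
\nabla\cdot(\gamma\nabla w)+Fw=\lambda'\gamma w,\qquad\int\gamma w^2=1 .
$$
By the implicit function theorem in $W^{-1,6}$, for small $F\in W^{-1,\infty}$ it has a unique solution $(\lambda',w)\in\bR\times W^{1,6}$ near $(0,1)$. The solution is Lipschitz in $F$, and $w>0$. For $F=\kappa\gamma\eta$, A2 and \eqref{shift} give $e^{\lambda'}w=\Phi(\xi+\eta)/\Phi(\xi)$. For $F=\kappa\gamma\eta-\epsilon\nabla\chi\cdot D$, direct substitution gives $e^{\lambda'}w=e^{\epsilon\chi}$. Both choices of $F$ are $O(\epsilon)$, and \eqref{couple} follows.

\emph{Step 2.} We show that the law of $\xi+\eta$ tends to $\mu$ in total variation. Put $\cK=2\nabla\chi\cdot\nabla P_NG$ and
$$
O=\exp\big(-\tfrac\epsilon2(\cK-\cK^*)\big)=I-\epsilon\cK+\epsilon\cR .
$$
As before, $O$ preserves $\mu$, and $\|\cR\|_\HS\le C$ uniformly in $n$. We have $\xi+\eta=O(\xi+\Psi_n)$, where
\begin{align*}
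\kappa O\Psi_n={}&\log\|e^{\epsilon\chi}\phi\|_2-\epsilon\Delta\chi-\epsilon^2|\nabla\chi|^2-\epsilon\kappa\cR\xi\\
&-2\epsilon\nabla\chi\cdot\nabla P_N(h-\kappa X).
\end{align*}
We claim that
\begin{equation}\label{small}
\sup_{\|g\|_2\le1}\big(\|\Psi_n(\xi+g)\|_2+\|D\Psi_n(\xi+g)\|_\HS\big)=O_\bP\big(\epsilon\sqrt{\log N}\big).
\end{equation}
The terms in the first line contribute $O_\bP(\epsilon)$. For the last term, Wick's formula gives $\bE|\hat Y(k)|^2\le C|k|^{-5}$, while $\bE|\hat X(k)|^2=|k|^{-4}$. By \eqref{hexp},
$$
\|\nabla P_N(h-\kappa X)\|_2+\|P_{N^5}h\|_{H^{1/2}}=O_\bP\big(\sqrt{\log N}\big).
$$
This bound is uniform over shifts by $\|g\|_2\le1$, because they change $h$ and $X$ by bounded elements of $W^{1,6}$.

By \eqref{shift}, the derivative of $\nabla(h-\kappa X)$ is $\kappa\nabla(G_\gamma-G)$. Let $\tilde\gamma=\exp(2P_{N^5}h)$. The energy estimate bounds the operator norm of $\nabla(G_\gamma-G_{\tilde\gamma})$ by $CN^{-5/3}$, and $\|P_N\|_\HS\le CN^{3/2}$. Lemma~\ref{lem:HS} applied to $\tilde\gamma$ then gives
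$$
\|P_N\nabla(G_\gamma-G)\|_\HS\le C\big(1+\|P_{N^5}h\|_{H^{1/2}}\big).
$$
Here $C$ depends only on $\|h\|_{\cC^{1/3}}$. This proves \eqref{small}.

We finish with Kusuoka's cutoff. Fix $0<s<1/4$. Let $A_n$ be compact sets with $\mu(A_n)\to1$ on which the left side of \eqref{small} is at most $s$. Put
$$
\tilde\Psi_n=\big(1-\operatorname{dist}_H(\cdot,A_n)\big)_+\Psi_n .
$$
Then $\tilde\Psi_n=\Psi_n$ on $A_n$, $\|\tilde\Psi_n\|_2\le s$ and $\|D\tilde\Psi_n\|_\HS\le2s$. The corresponding density in W3 satisfies $\bE\Lambda=1$ and $\bE|\log\Lambda|\le Cs$. Hence $\bE|\Lambda-1|=2\bE(1-\Lambda)_+\le Cs$. The total variation distance in question is thus at most $Cs+o(1)$, and $s$ is arbitrary.

\emph{Step 3.} Put $z=\log\Phi(\xi)$ and $z'=\log\Phi(\xi+\eta)$. By \eqref{goal}, the law of $\log u$ has a density $\varrho$ with respect to the law of $z$. Consider any test based on \eqref{grid}, and let $F_n(\log u)\in[0,1]$ be its conditional mean given $\log u$. As the errors are Gaussian, $F_n$ is Lipschitz in the uniform norm with constant $n^{p+3/2}$. Note that $n^{p+3/2}N^{-1/4}\to0$. For a bounded Lipschitz function $\varrho_0$, Steps 1 and 2 give, uniformly over tests,
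$$
\bE\,\varrho_0(z)F_n(z+\epsilon\chi)=\bE\,\varrho_0(z')F_n(z')+o(1)=\bE\,\varrho_0(z)F_n(z)+o(1).
$$
Approximating $\varrho$ by $\varrho_0$ in $L^1$, we get $\bE F_n(\log u+\epsilon\chi)-\bE F_n(\log u)\to0$ uniformly over tests. This is the required convergence.
\end{proof}

Theorem~\ref{th:lower} concerns the rate only. We do not claim that the variance in Theorem~\ref{th:clt} is optimal, and the lower bound does not cover grid values observed without any error.

\section{Examples}\label{sec:ex}

\noindent\textbf{Constant drift.} Let $b\ne0$ be a constant vector, and consider the additive equation
$$
u_t=\theta\Delta u+b\cdot\nabla u+\sigma\xi,\qquad u(0)=0 .
$$
For $k\ne0$ its Fourier modes are $\sigma\hat\xi(k)(1-e^{-tz_k})/z_k$, with $z_k=\theta|k|^2-ib\cdot k$. Their variances are even in $b$ and equal $\kappa^2|k|^{-4}(1+O(|k|^{-2}))$. So the drifts $b$ and $-b$ give the same law. By Kakutani's theorem, all laws with the same $\kappa$ are equivalent when $d\le3$. For the multiplicative equation \eqref{pam}, the laws for $b$ and $-b$ are equivalent if $d\le2$. If $d=3$, they are singular on every non-empty open set.

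\smallskip\noindent\textbf{Unknown gain.} Suppose that $b=0$ and that the observer records $e^{\chi}u$, where $\chi$ is an unknown smooth function. By \eqref{gauge} with $\epsilon=1$, the record is a snapshot of \eqref{pam} with $\beta=-2\nabla\chi$. For $d=3$ it therefore determines $\chi$ up to a constant. For $d\le2$ all functions $\chi$ give equivalent laws.

\smallskip\noindent\textbf{The ground state of the Anderson Hamiltonian.} By \eqref{goal}, the previous example applies with $e^\lambda\phi$ in place of $u$. Thus, for $d\le2$, the law of $\lambda+\log\phi$ is quasi-invariant under all smooth translations. For $d=3$, it is singular with respect to its translate by any non-constant smooth function. This is a counterpart of the theorem on the $\Phi^4_3$ measure in \cite{FP}.

\begin{thebibliography}{99}

\bibitem{FP} M.~Abouzaid, A.~J. Blumberg, M.~Hairer, et al. First Proof. Preprint arXiv:2602.05192, 2026.

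\bibitem{ATW} R.~Altmeyer, A.~Tiepner, and M.~Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. {\em Ann. Statist.}, 52, 2024.

\bibitem{Ar} D.~G. Aronson. Non-negative solutions of linear parabolic equations. {\em Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.

\bibitem{BG} N.~Barashkov and M.~Gubinelli. The $\Phi^4_3$ measure via Girsanov's theorem. {\em Electron. J. Probab.}, 26, 2021.

\bibitem{Bo} C.~Borell. The Brunn--Minkowski inequality in Gauss space. {\em Invent. Math.}, 30:207--216, 1975.

\bibitem{CK} I.~Cialenco and H.-J. Kim. Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise. {\em Stochastic Process. Appl.}, 143:1--30, 2022.

\bibitem{CKL} I.~Cialenco, H.-J. Kim, and S.~V. Lototsky. Statistical analysis of some evolution equations driven by space-only noise. {\em Stat. Inference Stoch. Process.}, 23:83--103, 2020.

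\bibitem{CET} P.~Constantin, W.~E, and E.~S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. {\em Comm. Math. Phys.}, 165:207--209, 1994.

\bibitem{GLP} P.~Y. Gaudreau Lamarre and Y.~Pan. On the spectral geometry and small time mass of Anderson models on planar domains. Preprint, 2025.

\bibitem{GM} M.~Giaquinta and L.~Martinazzi. {\em An introduction to the regularity theory for elliptic systems, harmonic maps and minimal graphs}. Edizioni della Normale, second edition, 2012.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. {\em Elliptic partial differential equations of second order}. Springer, 2001.

\bibitem{GUZ} M.~Gubinelli, B.~Ugurcan, and I.~Zachhuber. Semilinear evolution equations for the Anderson Hamiltonian in two and three dimensions. {\em Stoch. Partial Differ. Equ. Anal. Comput.}, 8:82--149, 2020.

\bibitem{HKN} M.~Hairer, S.~Kusuoka, and H.~Nagoji. Singularity of solutions to singular SPDEs. Preprint arXiv:2409.10037, 2024.

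\bibitem{HL} M.~Hairer and C.~Labb\'e. A simple construction of the continuum parabolic Anderson model on $\bR^2$. {\em Electron. Commun. Probab.}, 20, 2015.

\bibitem{HR} M.~Huebner and B.~L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. {\em Probab. Theory Related Fields}, 103:143--163, 1995.

\bibitem{Is} V.~Isakov. Inverse parabolic problems with the final overdetermination. {\em Comm. Pure Appl. Math.}, 44:185--209, 1991.

\bibitem{Kato} T.~Kato. {\em Perturbation theory for linear operators}. Springer, 1995.

\bibitem{LOTT} P.~Linares, F.~Otto, M.~Tempelmayr, and P.~Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. {\em Invent. Math.}, 237, 2024.

\bibitem{MvZ} T.~Matsuda and W.~van Zuijlen. Anderson Hamiltonians with singular potentials. Preprint arXiv:2211.01199, 2022.

\bibitem{Sch} P.~Schlicke. Identifiability of a linear dynamical reaction-diffusion system with directed interactions from the second-order statistics of a single snapshot. Preprint arXiv:2610.07341, 2026.

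\bibitem{UZ} A.~S. \"Ust\"unel and M.~Zakai. {\em Transformation of measure on Wiener space}. Springer, 2000.

\end{thebibliography}
\end{document}
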